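# Efficient Estimation of the Extreme-value Index at a Nearly Parametric Rate for Analytic Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even with the best number of order statistics, the classical estimators of the extreme-value index $\gamma$ have an asymptotic mean squared error of order $n^{2\rho/(1-2\rho)}$, where $\rho<0$ is the second order parameter. We study tail quantile functions $U$ for which $t^{1-\gamma}U'(t)$ is a positive analytic function of $t^\rho$ on a given upper fraction of the distribution. For every real $\gamma$ we show that the local minimax mean squared error is asymptotic to $C(\log n)^{2/|\rho|}/n$. We determine $C$ and construct an estimator that attains it and has a centred normal limit. This is done for known $\rho$, for $\rho=\gamma<0$, and for unknown $\rho$ if the coefficient of $t^\rho$ does not vanish. The constant depends on the region of analyticity. At a fixed distribution satisfying a regularity condition, the same risk is reached without knowing that region. No estimator that uses only $o(n)$ upper order statistics attains the minimax rate.

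*Key words & phrases:* Extreme-value index, sample fraction, minimax risk, Müntz polynomials.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$ in the domain of attraction of an extreme-value distribution with index $\gamma\in\mathbb R$. Write $X_{n,1}\le\dots\le X_{n,n}$ for the order statistics and $U$ for the inverse of $1/(1-F)$. Pickands' estimator and the moment estimator are computed from $k$ upper order statistics. If their bias is of order $(n/k)^\rho$ with $\rho<0$, the best $k$ gives an asymptotic mean squared error of order
$$n^{2\rho/(1-2\rho)}.\tag{1.1}$$
Draisma et al. (2000) proposed a double bootstrap to find this $k$. For the moment estimator they left open the case $\gamma=\rho$, and observed that it contains most familiar distributions with $\gamma<0$.

One reason is that, when $F$ is a power times an analytic function at a finite endpoint, the term $t^\rho$ with $\rho=\gamma$ is the first of a convergent series in $t^\rho$ (see the appendix). The Cauchy, Burr and extreme-value distributions have such series too, each with its own $\rho$. We determine how well $\gamma$ can be estimated when the coefficients of the series are unknown.

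Fix a fraction $p\in(0,1)$ and suppose that
$$tU'(t)=(pt)^\gamma\exp h\big((pt)^\rho\big),\qquad t>1/p.\tag{1.2}$$
Here $h$ is an unknown function, real on the real axis, which for some $R>1$ is holomorphic and bounded on the ellipse
$$D_R:=\{z\in\mathbb C:\ |z|+|z-1|<(R+R^{-1})/2\}.$$
Nothing is assumed about the location of $F$ or about its lower part. We distinguish three models:

- **I.** $\rho$ is known.
- **II.** $\rho=\gamma<0$, the common value being unknown.
- **III.** $\rho$ is unknown and $h'(0)\ne0$.

Put $r:=-\rho$, $\alpha:=1/r$ and $c(\gamma):=\max(1+\gamma,-\gamma)$. Let $\nu:=1$ in model III and $\nu:=0$ otherwise. We prove that the local minimax mean squared error is asymptotic to
$$\sigma_n^2(\gamma,\rho):=\frac{c(\gamma)^2(1+\alpha)^{2\nu}}{\Gamma(1+\alpha)^2}\,\frac1{np}\Big(\frac{\log n}{2\log R}\Big)^{2\alpha}.\tag{1.3}$$
Thus $\rho$ affects only the power of the logarithm. Ignorance of $\rho$ costs exactly the factor $(1+\alpha)^2$, and costs nothing when $\rho=\gamma$. The optimal rate requires a sample fraction that does not tend to zero. These statements are asymptotic, and for small $|\rho|$ the gain over (1.1) may need very large samples.

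Under a second order bound alone the rate (1.1) cannot be improved (Hall and Welsh (1984); Drees (1998)). Adaptation to that rate for $\gamma>0$ is studied by Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). Belzile and Davison (2026) review threshold selection. Bias-reduced estimators (Feuerverger and Hall (1999); Cai et al. (2013)) remove the leading bias term, which still leaves a rate polynomially slower than $1/n$.

Our estimator is a weighted average of log-spacings, as in Drees (1995) and Segers (2005). Regression on a growing number of terms over a fixed range is the broadband idea, which Holan and McElroy (2010) applied to tail exponents with a trigonometric basis. The closest optimality results known to us concern other problems. For the memory parameter of a time series, analyticity leads to the rate $(\log n)/n$ (Moulines and Soulier (1999); Iouditsky et al. (2001)). Exact constants for analytic densities are in Golubev and Levit (1996). The Blaschke products and contour integrals below are classical tools for Müntz systems (Borwein et al. (1994)).

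Section 2 describes the procedure. Its properties are stated in Section 3 and the lower bounds in Section 4. Section 5 contains the proofs and Section 6 gives examples. The appendix interprets model II.

## 2 Outline

With $Q(u):=U(1/(pu))$, condition (1.2) reads
$$f(u):=\log(-Q'(u))=-(\gamma+1)\log u+h(u^r),\qquad 0<u<1.\tag{2.1}$$
We estimate $f$ by log-spacings and integrate against a kernel that annihilates $1,u^r,\dots,u^{mr}$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$, and let $\Pi_{m,r}$ be the span of these $m+1$ powers. Define
$$Mg(s):=\int_0^1g(u)u^s\,du,\qquad \beta_\lambda(s):=\frac{s-\lambda}{s+\lambda+1},$$
$$B_{m,r}:=\prod_{j=1}^m\beta_{jr},\qquad B:=\beta_r^{\,\nu}B_{m,r}.$$
For $c>1/2$ the kernels $K_{r,c}$ and $J_r$ are given by
$$MK_{r,c}(s)=-\frac{c\,s\,B(s)}{(s+1)(s+c)B(0)},\qquad MJ_r(s)=\frac{s^2B_{m,r}(s)}{(s+1)^3}.\tag{2.2}$$
They are obtained by partial fractions, since $(s+\lambda+1)^{-i-1}$ is the transform of $u^\lambda(-\log u)^i/i!$. Both are orthogonal to $\Pi_{m,r}$. Moreover $\langle K_{r,c},-\log u\rangle=1$ and $\langle J_r,\log u\rangle=0$. If $\nu=1$, then $K_{r,c}$ is also orthogonal to $u^r\log u$.

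Write $\ell:=\log n$ and $\eta:=\ell^{-1/2}$.

*Step 1:* Let $b:=\lceil\exp(\ell^{1/4})\rceil$, $N:=\lfloor(np-n^{2/3})/b\rfloor$, $Y_i:=X_{n,n-ib+1}$ and $I_i:=((i-1)/N,i/N]$. Define a step function by $y:=\log\{N(Y_{i-1}-Y_i)\}$ on $I_i$ for $2\le i\le N$. On $I_1$ use the value on $I_2$.

*Step 2:* Let $i_0:=\lceil Ne^{-\sqrt\ell}\rceil$ and $L_j:=\log(Y_{2^ji_0}-Y_{2^{j+1}i_0})$. Compute Pickands' estimator $\tilde\gamma:=(L_0-L_1)/\log2$ and put $\tilde c:=c(\tilde\gamma)+\eta$. In models I, II and III respectively, set
$$\tilde r:=r,\qquad \tilde r:=-\tilde\gamma,\qquad \tilde r:=\log_2\Big|\frac{L_3-2L_2+L_1}{L_2-2L_1+L_0}\Big|.$$

*Step 3:* Choose the degree $m$. If $R$ is given, take $m_R:=\lceil\ell/(2\log R)+\sqrt\ell\,\rceil$. Otherwise let $\mu:=\lceil\ell^{1/5}\rceil$, let $\hat d$ be the $L^2$ distance from $y+(\tilde\gamma+1)\log u$ to $\Pi_{\mu,\tilde r}$, and take
$$\hat m:=\Big\lceil(1+\mu^{-1/3})\frac{\mu\ell}{2\log(1/\hat d)}\Big\rceil.$$

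*Step 4:* Put $T(r'):=\langle K_{r',\tilde c},y\rangle-1$. In model I let $\hat r:=r$. In the other models let $\hat r$ be the smallest minimizer, over $|r'-\tilde r|\le1/b$, of $|r'+T(r')|$ (model II) or of $|\langle J_{r'},y\rangle|$ (model III).

*Step 5:* The estimator $\hat\gamma_n(m)$ is $T(\hat r)$, truncated to $[-\ell,\ell]$. If any step is undefined, it is set to zero.

The procedure is location and scale invariant.

## 3 Main results for the estimator

Fix one of the three models, numbers $R>1$ and $L>0$, and a compact set of pairs $(\gamma,\rho)$ allowed by the model. Let $\mathcal F$ consist of all $F$ satisfying (1.2) with such a pair and with $|h-h(0)|\le L$ on $D_R$. In model III we also require $|h'(0)|\ge1/L$. Define
$$s_{n,m}(\gamma,\rho):=\frac{c(\gamma)}{\sqrt{np}\,|B(0)|}=\frac{c(\gamma)(1+\alpha)^\nu}{\sqrt{np}}\prod_{j=1}^m\Big(1+\frac\alpha j\Big).$$

**Theorem 3.1.** *Let $m=m(n)$ be non-random with $m_R\le m\le(\log n)^2$. Then, uniformly over $F\in\mathcal F$,*
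$$\frac{\hat\gamma_n(m)-\gamma}{s_{n,m}(\gamma,\rho)}\xrightarrow{d}N(0,1),\qquad \frac{\mathrm E(\hat\gamma_n(m)-\gamma)^2}{s_{n,m}^2(\gamma,\rho)}\to1.$$
*For $m=m_R$ we may replace $s_{n,m}$ by $\sigma_n$ from (1.3).*

**Corollary 3.1.** *Under these conditions the first limit also holds with $s_{n,m}(\tilde\gamma,-\hat r)$ in the denominator. Hence the resulting normal confidence intervals have their nominal asymptotic level uniformly over $\mathcal F$.*

*Remark 3.1.* The choice $m=\lceil\log n\,\log\log n\rceil$ is eventually admissible for every $R>1$. It needs no knowledge of $R$ and loses a factor of order $(\log\log n)^{2\alpha}$ in mean squared error.

The loss can be avoided when the polynomial approximations of $h$ converge regularly. Let $E_j(h)$ be the error of best uniform approximation of $h$ on $[0,1]$ by polynomials of degree at most $j$.

**Theorem 3.2.** *Let $F$ be a fixed distribution in one of the three models. Suppose that for some unknown $R>1$*
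$$\log E_j(h)=-j\log R+O(\sqrt j),\qquad j\to\infty.\tag{3.1}$$
*With this $R$ in (1.3),*
$$\frac{\hat\gamma_n(\hat m)-\gamma}{\sigma_n}\xrightarrow{d}N(0,1),\qquad \frac{\mathrm E(\hat\gamma_n(\hat m)-\gamma)^2}{\sigma_n^2}\to1.$$

By Bernstein's theorem, $D_R$ is then the largest of our ellipses on which $h$ is holomorphic. Theorem 3.2 makes no claim of uniformity in $F$.

## 4 Main results for arbitrary estimators

Let $F_0$ belong to one of the three models, with parameters $(\gamma_0,\rho_0,h_0)$ and $h_0$ bounded on $D_R$. Let $\mathcal N_\delta$ be the set of all $F$ in the same model with
$$|\gamma-\gamma_0|+|\rho-\rho_0|+\sup_{D_R}|h-h_0|\le\delta.$$

**Theorem 4.1.** *For every sufficiently small $\delta>0$,*
$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathcal N_\delta}\frac{\mathrm E_F(T_n-\gamma)^2}{\sigma_n^2(\gamma,\rho)}=1,$$
*where the infimum is over all estimators based on the whole sample. The limit is attained by $\hat\gamma_n(m_R)$.*

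**Theorem 4.2.** *Let $k(n)=o(n)$ be non-random and let $T_n$ be any function of the $k(n)$ largest observations. Then for every $\delta>0$*
$$\sup_{F\in\mathcal N_\delta}\frac{\mathrm E_F(T_n-\gamma)^2}{\sigma_n^2(\gamma,\rho)}\to\infty.$$

## 5 Proofs

We begin with four lemmas. Constants $C$ may change from line to line. We write $\Lambda$ for a bound of the form $C\ell^C$, and $\varepsilon_n$ for a non-random quantity that is $o(\ell^{-A})$ for every $A$. "With high probability" means outside an event of probability $O(n^{-2})$. The bounds in the lemmas are uniform over $\mathcal F$. We abbreviate $z=u^r$.

By the Paley–Wiener theorem, $M$ maps $L^2(0,1)$ onto the Hardy space $H^2$ of $\{\operatorname{Re}s>-1/2\}$, and
$$\|g\|^2=\frac1{2\pi}\int_{\mathbb R}|Mg(-\tfrac12+it)|^2dt.\tag{5.1}$$
For real $\lambda>-1/2$ we have $|\beta_\lambda|\le1$ on this half-plane, with equality on the boundary. Therefore
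$$\|J_r\|=1,\qquad \|K_{r,c}\|=\frac{c}{|B(0)|\sqrt{2c-1}}.\tag{5.2}$$

We use the following classical inequalities (DeVore and Lorentz (1993)), in which $P$ has degree at most $m$.

- Markov: $\sup_{[0,1]}|P'|\le2m^2\sup_{[0,1]}|P|$.
- Bernstein: $\sup_{D_R}|P|\le R^m\sup_{[0,1]}|P|$, and $E_m(h)\le2R^{-m}(R-1)^{-1}\sup_{D_R}|h|$.
- Jackson: $E_m(g)\le C_jm^{-j}\sup_{[0,1]}|g^{(j)}|$ for $m\ge j$.

**Lemma 5.1.** *The following hold as $m\to\infty$, uniformly for $r$ in compact subsets of $(0,\infty)$.*

*(i) $|B_{m,r}(0)|\sim\Gamma(1+\alpha)m^{-\alpha}$. For each fixed integer $i\ge1$, $\prod_{j=i+1}^m|\beta_{jr}(ir)|\asymp m^{-\alpha-2i}$.*

*(ii) If $|Mg(s)|\le C|B(s)|/(1+|s|)$ on $\operatorname{Re}s=r-1/2$, then $\|zg\|\to0$.*

*(iii) Let $i\in\{1,2\}$, and let $H$ be holomorphic with $|H|\le1$ on a fixed ellipse $D_{R_0}$. Then*
$$\operatorname{dist}\big(z^iH(z)\log u,\ \Pi_{m,r}\big)\le Cm^{-\alpha-2i}.$$

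*(iv) Every polynomial of degree at most $m$ satisfies $\sup_{[0,1]}(|P|+|P'|)\le Cm^C\|P(z)\|$.*

*Proof.* (i) Use $|\beta_{jr}(ir)|=(j-i)/(j+i+\alpha)$ for $j>i\ge0$.

(ii) We have $M(zg)(s)=Mg(s+r)$. On the stated line,
$$1-|\beta_{jr}(s)|^2=\frac{4r(jr+1/2)}{|s+jr+1|^2}.$$
The sum over $j$ diverges, so $B\to0$ uniformly on bounded parts of the line. Now apply (5.1) and $|B|\le1$.

(iii) Let $g$ be a unit vector orthogonal to $\Pi_{m,r}$. Then $Mg=B_{m,r}Mg_1$ with $\|g_1\|=1$. For fixed $j\ge1$, part (i) gives
$$|\langle g,z^j\log u\rangle|=|(Mg)'(jr)|\le|B_{m,r}'(jr)|\le Cm^{-\alpha-2j}.$$
By duality this bounds the distance from $z^j\log u$ to $\Pi_{m,r}$. Fix an integer $j_0\ge\alpha+5$ and write $z^iH(z)=\sum_{j=i}^{j_0-1}a_jz^j+z^{j_0}H_1(z)$, with bounded $a_j$. The function $z^{j_0}H_1(z)\log z$ has $j_0-1$ bounded derivatives on $[0,1]$, so Jackson's inequality disposes of it.

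(iv) By Markov's inequality, $|P|$ exceeds half its maximum on an interval of length $1/(4m^2)$. The corresponding set of $u$ has measure at least $m^{-C}/C$. This bounds $P$, and Markov's inequality then bounds $P'$. $\square$

Next we represent the order statistics. Write $X_i=U(1/V_i)$ with $V_i$ uniform, and let $k:=Nb\sim np$. By Hoeffding's inequality, with high probability the $k$-th smallest $V_i$ equals $p\theta$ with $1-Cn^{-1/3}\le\theta<1$. Given such a $\theta$,
$$Y_i=Q(\theta\zeta_i),\qquad \zeta_i=\frac{G_1+\dots+G_i}{G_1+\dots+G_N},$$
where the $G_i$ are independent averages of $b$ standard exponential variables, independent of $\theta$.

The function $Q(\theta\,\cdot)$ satisfies (2.1) with $h(\theta^r\cdot)$ plus a constant in place of $h$. This does not increase $\sup_{D_R}|h-h(0)|$ or $E_m(h)$, and it multiplies $h'(0)$ by $1+o(1)$. In Lemmas 5.2–5.4 we therefore condition on $\theta$ and write $Q,f,h$ for the rescaled functions. Note that $|f'(u)|\le C/u$ and $|f''(u)|\le C/u^2$.

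Let $\xi:=G_i-1$ on $I_i$, let $W(u):=\int_0^u\xi$, and put
$$e(u):=\xi(u)+f'(u)\{W(u)-uW(1)\}.$$
By Fubini's theorem,
$$\langle g,e\rangle=\langle Ag,\xi\rangle,\qquad Ag(x):=g(x)+\int_x^1gf'-\int_0^1ug(u)f'(u)\,du.\tag{5.3}$$
Hardy's inequality gives $\|Ag\|\le C\|g\|$.

Denote the exponential Orlicz norm by $\|\cdot\|_{\exp}$. For independent centred variables $Z_i$, Bernstein's inequality for sums implies
$$\Big\|\sum a_iZ_i\Big\|_{\exp}\le C\Big(\sum|a_i|^2\Big)^{1/2}\max_i\|Z_i\|_{\exp}.\tag{5.4}$$
Consequently, for non-random $g$,
$$\|\langle g,\xi\rangle\|_{\exp}+\|\langle g,e\rangle\|_{\exp}\le C\|g\|n^{-1/2}.\tag{5.5}$$
With high probability a variable is at most $2\ell$ times its Orlicz norm.

Finally, let $\mathcal C$ be the boundary of $\{\operatorname{Re}\lambda\ge-1/2+\eta/2,\ |\lambda|\le\ell^5\}$ and set $\|g\|_*:=\int_{\mathcal C}|Mg(\lambda)|\,|d\lambda|$.

**Lemma 5.2.** *With high probability, $|\tilde\gamma-\gamma|+|\tilde r-r|\le1/b$ and $y-f=\text{constant}+e+\bar e$, where*
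$$\|e\|+\|\bar e\|\le\Lambda b^{-1/2},\qquad \|e\|_*\le\Lambda n^{-1/2},\qquad \|\bar e\|_*\le\varepsilon_nn^{-1/2}.$$

*Proof.* By (5.4) and a union bound, with high probability $\sup|\xi|\le\Lambda b^{-1/2}$ and $|W(u)|\le\Lambda(u/k)^{1/2}$ for $u\ge1/N$. We work on this event.

For $u\in I_i$ with $i\ge2$, the mean value theorem gives
$$y(u)=\log G_i-\log(1+W(1))+f(\zeta^*),\qquad \zeta^*\in[\zeta_{i-1},\zeta_i].$$
This interval has length at most $2/N$ and contains $(u+W(u))/(1+W(1))$. Hence $\zeta^*\asymp u$ and $\zeta^*-u=W(u)-uW(1)+O(1/N)$. Taylor's formula yields the decomposition with $\bar e=e_1+e_2$, where
$$e_1:=\log G_i-(G_i-1)-\mathrm E\log G_i\quad\text{on }I_i,$$
and $|e_2(u)|\le C/(Nu)$ for $u>1/N$. On $I_1$ we have $|e_2(u)|\le C(1+|\log Nu|)$. The $L^2$ bounds follow.

For $\lambda\in\mathcal C$ we have $|u^\lambda|\le u^{-1/2+\eta/2}$, so $\|u^\lambda\|\le\eta^{-1/2}$ and
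$$|Me_2(\lambda)|\le CN^{-1/2-\eta/2}\le Cn^{-1/2}b^{1/2}N^{-\eta/2}\le\varepsilon_nn^{-1/2}.$$
Chernoff's bound gives $\Pr\{G_i-1-\log G_i>x\}\le2e^{-bx}$. By (5.4) and (5.5),
$$\|Me_1(\lambda)\|_{\exp}\le\Lambda(nb)^{-1/2},\qquad \|Me(\lambda)\|_{\exp}\le\Lambda n^{-1/2}.$$
Integrating these over $\mathcal C$ with Minkowski's inequality proves the bounds on $\|\cdot\|_*$.

Let $u_0:=i_0/N$. For $j\le4$ we have $\zeta_{2^ji_0}=2^ju_0(1+O(n^{-1/3}))$. Integration of $e^f$ gives, for $0\le j\le3$,
$$L_j=\text{constant}-j\gamma\log2+h'(0)\,\frac{\int_1^2x^{r-\gamma-1}dx}{\int_1^2x^{-\gamma-1}dx}\,2^{jr}u_0^r+O(u_0^{2r}).$$
So both preliminary estimators have error $O(u_0^r)=o(1/b)$. $\square$

**Lemma 5.3.** *Let $m\le\ell^2$, $c:=c(\gamma)+\eta$ and $K:=K_{r,c}$. Then*
$$|K(u)|+u|K'(u)|\le\Lambda u^{-1/2+\eta/2}.\tag{5.6}$$
*On the event of Lemma 5.2, uniformly for $|r'-r|\le2/b$,*
$$\langle K_{r',\tilde c},y-f\rangle=\langle K,e\rangle+O(\varepsilon_nn^{-1/2}),\qquad \langle J_{r'},y-f\rangle=\langle J_r,e\rangle+O(\varepsilon_nn^{-1/2}).$$

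*Proof.* The exponents $0$, $c-1$ and $jr$ lie inside $\mathcal C$, at distance at least $\eta/2$ from it. By the residue theorem,
$$K(u)=-\frac1{2\pi i}\oint_{\mathcal C}MK(-1-\lambda)\,u^\lambda\,d\lambda,$$
and likewise for the other kernels.

The modulus $|\beta_{jr}(-1-\lambda)|=|\lambda+1+jr|/|\lambda-jr|$ is at most $1+C\eta/j$ on the vertical part of $\mathcal C$, and at most $1+Cj\ell^{-5}$ on the arc. Hence $|B(-1-\lambda)|\le C$ and $|MK(-1-\lambda)|\le\Lambda$ on $\mathcal C$. This proves (5.6).

Logarithmic differentiation shows that the derivatives of $MK_{r,c}(-1-\lambda)$ in $r$ and $c$ are also bounded by $\Lambda$. These bounds hold for all bounded $c\ge1/2+\eta$ and all $r$ in a compact set. Since the kernels annihilate constants,
$$|\langle K_{r',\tilde c},y-f\rangle-\langle K,e\rangle|\le\Lambda\|\bar e\|_*+\Lambda b^{-1}\|e\|_*.$$
The argument for $J$ is the same. $\square$

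**Lemma 5.4.** *Suppose that $m$ is non-random, $\ell/C\le m\le\ell^2$ and $E_m(h)\le\varepsilon_nn^{-1/2}$. With $K$ as in Lemma 5.3, define*
$$\psi_m(u):=K(u)-(\gamma+1)\int_u^1K(x)\frac{dx}x.$$
*Then*
$$\mathrm E\big(\hat\gamma_n(m)-\gamma-\langle\psi_m,\xi\rangle\big)^2=o(s_{n,m}^2).\tag{5.7}$$
*Moreover $\langle\psi_m,\xi\rangle/s_{n,m}$ is centred, has variance tending to one, and is asymptotically normal.*

*Proof.* We have $s_{n,m}\asymp m^\alpha n^{-1/2}$. Let $|r'-r|\le2/b$ and $z':=u^{r'}$. Then $m^{1/r'}\sim m^\alpha$, and (5.2) gives $\|K_{r',\tilde c}\|\le Cm^{\alpha+1/4}$ on the event of Lemma 5.2. Uniformly in $u$,
$$h(u^r)=h(z')+(r-r')\,z'h'(z')\log u+O((r-r')^2).$$

Integrate this against $K_{r',\tilde c}$. The first term contributes at most $\Lambda E_m(h)$. To the second apply Lemma 5.1(iii) with $i=1+\nu$, recalling that the kernel annihilates $z'\log u$ when $\nu=1$. The third contributes at most $\varepsilon_n|r-r'|$. Together with Lemma 5.3 this gives
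$$T(r')-\gamma=\langle K,e\rangle+O\big(m^{-7/4-2\nu}|r'-r|\big)+O(\varepsilon_nn^{-1/2}).\tag{5.8}$$
We claim that at $r'=\hat r$ the middle term is $o(s_{n,m})$ with high probability. In model I it vanishes. In the other two models the true $r$ is a candidate in Step 4.

In model II, (5.8) reads
$$r'+T(r')=(r'-r)(1+o(1))+\langle K,e\rangle+O(\varepsilon_nn^{-1/2}).$$
By (5.5), $|\langle K,e\rangle|\le Cm^{\alpha+5/4}n^{-1/2}$ with high probability. Comparing $\hat r$ with the candidate $r$ gives a bound of the same order for $|\hat r-r|$. The middle term is then $O(m^{\alpha-1/2}n^{-1/2})$.

In model III the same expansion gives
$$\langle J_{r'},y\rangle=\langle J_r,e\rangle+(r-r')\big\{h'(0)(MJ_{r'})'(r')+O(m^{-\alpha-4})\big\}+O(\varepsilon_nn^{-1/2}).$$
By Lemma 5.1(i) the expression in braces has exact order $m^{-\alpha-2}$. With high probability $|\langle J_r,e\rangle|\le Cmn^{-1/2}$. Hence $|\hat r-r|\le Cm^{\alpha+3}n^{-1/2}$, and the middle term of (5.8) is $O(m^{\alpha-3/4}n^{-1/2})$. This proves the claim.

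The exceptional events have probability $O(n^{-2})$. They are negligible in mean square, by the truncation in Step 5 and the fourth moment bound implied by (5.5). Thus $\hat\gamma_n(m)-\gamma-\langle K,e\rangle$ is $o(s_{n,m})$ in mean square.

We have $uf'(u)=-(\gamma+1)+O(z)$ and $\int K=0$. So (5.3), Hardy's inequality and Lemma 5.1(ii), applied to $B(0)K$, give
$$\|AK-\psi_m\|\le C\|zK\|=o(1/|B(0)|).$$
By (5.5), (5.7) follows.

Next, $M\psi_m(s)=MK(s)(s-\gamma)/(s+1)$. Since $c-1/2=|\gamma+1/2|+\eta$, formula (5.1) gives
$$B(0)^2\|\psi_m\|^2=\frac{c^2}{2\pi}\int_{\mathbb R}\frac{(\gamma+\frac12)^2+t^2}{(|\gamma+\frac12|+\eta)^2+t^2}\,\frac{dt}{\frac14+t^2}\to c(\gamma)^2.\tag{5.9}$$
The variance of $\langle\psi_m,\xi\rangle$ is $\|\bar\psi_m\|^2/k$, where $\bar\psi_m$ is obtained by averaging $\psi_m$ over each $I_i$. The bound (5.6) also holds for $\psi_m$. It implies
$$\|\psi_m-\bar\psi_m\|^2+\max_i\int_{I_i}\psi_m^2\le\Lambda N^{-\eta}\to0.$$
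So the variance is asymptotic to $s_{n,m}^2$, and each block contributes a vanishing share of it. The standardized $G_i$ have bounded fourth moments, and Lyapunov's theorem applies. $\square$

*Proof of Theorem 3.1 and Corollary 3.1.* For $m\ge m_R$, Bernstein's approximation bound gives $E_m(h)\le Cn^{-1/2}R^{-\sqrt\ell}$. So Lemma 5.4 applies. Lemma 5.1(i) gives $s_{n,m_R}\sim\sigma_n$. With high probability $\tilde\gamma$ and $\hat r$ have error at most $2/b$, which implies $s_{n,m}(\tilde\gamma,-\hat r)\sim s_{n,m}(\gamma,\rho)$. $\square$

*Proof of Theorem 3.2.* The distribution belongs to a class $\mathcal F$ defined with a smaller ellipse, so the lemmas are available. Here $h$ denotes the original function, before rescaling by $\theta$.

Let $d_\mu:=\operatorname{dist}(h(z),\Pi_{\mu,r})\le E_\mu(h)$. Apply Lemma 5.1(iv) to the difference between the best $L^2$ approximant of degree $\mu$ and the best uniform approximant of degree $2\mu$. This gives $E_\mu(h)\le C\mu^C(d_\mu+E_{2\mu}(h))$. By (3.1),
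$$\log d_\mu=-\mu\log R+O(\sqrt\mu).$$

By Lemma 5.1(iv), the polynomials giving the best approximations of $h(z)$ from $\Pi_{\mu,r}$ and $\Pi_{\mu,\tilde r}$ have derivatives bounded by $\Lambda$. The two distances therefore differ by at most $\Lambda|\tilde r-r|$. Lemma 5.2 and $1-\theta\le Cn^{-1/3}$ now give $|\hat d-d_\mu|\le\Lambda b^{-1/2}\le\varepsilon_nd_\mu$ with high probability. Consequently, with high probability $\hat m\in\{m_0,m_0+1\}$ for a non-random integer
$$m_0=\big(1+\mu^{-1/3}+O(\mu^{-1/2})\big)\frac{\ell}{2\log R}.$$

By (3.1) both values satisfy the conditions of Lemma 5.4, and $s_{n,m_0}\sim\sigma_n$. On $\operatorname{Re}s=-1/2$ the ratio
$$M\psi_{m_0+1}(s)/M\psi_{m_0}(s)=\beta_{(m_0+1)r}(s)/\beta_{(m_0+1)r}(0)$$
is bounded and tends to one pointwise. Dominated convergence as in (5.9) gives $\|\psi_{m_0+1}-\psi_{m_0}\|=o(\|\psi_{m_0}\|)$. By (5.7), $\hat\gamma_n(\hat m)-\hat\gamma_n(m_0)$ is $o(\sigma_n)$ in mean square. $\square$

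*Proof of Theorem 4.1.* The upper bound is contained in Theorem 3.1. For the lower bound we may move the centre slightly and reduce $\delta$, so that $\gamma_0\ne-1/2$. After a change of scale, $h_0(0)=0$. We drop the subscript 0 and write $c=c(\gamma)$. Fix $\epsilon\in(0,1)$ and let $m:=\lfloor(1-\epsilon)\ell/(2\log R)\rfloor$.

*A one-parameter family.* Define $\varphi_0$ by
$$M\varphi_0(s)=-\frac{B(0)\,(s-c+1)\,B(s)}{c\,(s+1)^2}.$$
Note that $\beta_\lambda(-1-s)=1/\beta_\lambda(s)$, so $B(-1)B(0)=1$. Partial fractions give
$$\varphi_0=(-1+d_0z)\log u+P_0(z),\qquad \deg P_0\le m.$$
If $\nu=0$, then $d_0=0$. If $\nu=1$, the double pole at $-1-r$ and Lemma 5.1(i) give $|d_0|\le Cm^{-\alpha}m^{\alpha+2}=Cm^2$.

In models I, II and III respectively, let $d:=0$, $d:=-1$ and $d:=1+d_0/h'(0)$. In each case
$$e^{h(z)}\big(-1+dzh'(z)\big)=-1+d_0z+z^{1+\nu}H(z),$$
with $|H|\le Cm^{2\nu}$ on a smaller ellipse. By Lemma 5.1(iii) there is a polynomial $P_1$ of degree at most $m$ such that
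$$\varphi_1:=z^{1+\nu}H(z)\log u-P_1(z)\quad\text{satisfies}\quad\|\varphi_1\|\le Cm^{-\alpha-2}.$$
If $\gamma<-1/2$, then $u^{-\gamma-1}\in L^2$ and $M\varphi_0(-\gamma-1)=0$. In that case we adjust the constant term of $P_1$ so that also $M\varphi_1(-\gamma-1)=0$. This preserves the order of the bound.

Put $P:=P_0-P_1$. Then $\|P(z)\|\le Cm^2$, so $P$ and $P'$ are bounded by $\Lambda$ on $[0,1]$. For $|t|\le\Lambda n^{-1/2}$ define
$$\gamma_t:=\gamma+t,\qquad r_t:=r+td,\qquad h_t:=h+te^{-h}P+a_t,$$
and let $f_t$ be the corresponding function (2.1). Apart from the constant $a_t$, the derivative of $f_t$ at $t=0$ is
$$\varphi:=e^{-h(z)}(\varphi_0+\varphi_1).$$
If $\gamma>-1/2$, take $a_t=0$. If $\gamma<-1/2$, choose $a_t$ so that $\int_0^1e^{f_t}=\int_0^1e^f$. In that case $\int_0^1\varphi e^f=0$, so $a_t=O(\Lambda t^2)$. In both cases, on $(0,1)$,
$$f_t-f=t\varphi+O(\Lambda t^2),\qquad |\varphi|\le\Lambda(1+|\log u|),\qquad |\varphi'|\le\Lambda/u.\tag{5.10}$$

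Let $F_t$ have upper quantile function $Q_t(u):=Q(1)+\int_u^1e^{f_t}$, where $Q(1)$ means $Q(1-)$, and the same lower part as $F$. Bernstein's polynomial inequality gives $\sup_{D_R}|h_t-h|\le\Lambda n^{-\epsilon/2}$. Hence $F_t\in\mathcal N_\delta$ for large $n$. Also $\sigma_n(\gamma_t,-r_t)\sim\sigma_n(\gamma,-r)$.

*The information.* Put
$$v(u):=e^{-f(u)}\int_u^1\varphi e^f,\qquad S:=v'=-\varphi-f'v.$$
Then $v=e^{-h(z)}(v_0+v_1)$, where $v_i(u):=u^{\gamma+1}\int_u^1x^{-\gamma-1}\varphi_i(x)\,dx$. By Fubini's theorem, first for large $\operatorname{Re}s$,
$$M(v_i/u)(s)=\frac{M\varphi_i(s)}{s+\gamma+1},\qquad Mv_i'(s)=-\frac{s\,M\varphi_i(s)}{s+\gamma+1}.$$
These functions belong to $H^2$, because for $\gamma<-1/2$ the pole is cancelled.

On the boundary line $|s-c+1|=|s+\gamma+1|\ge|\gamma+1/2|$ and $|s|=|s+1|$. So (5.1) yields
$$\|v_0'\|=|B(0)|/c,\qquad \|v_1'\|+\|v_1/u\|\le C\|\varphi_1\|=o(|B(0)|).$$
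Lemma 5.1(ii) gives $\|zv_0'\|+\|zv_0/u\|=o(|B(0)|)$. Since $e^{-h(z)}=1+O(z)$, with derivative $O(z/u)$ in $u$, we conclude that
$$\|S\|\sim|B(0)|/c.\tag{5.11}$$

*Local asymptotic normality.* Let $\omega:=-\gamma$ if $-1/2<\gamma<0$, and $\omega:=0$ otherwise. By (5.10),
$$|v(u)|/u+|S(u)|\le\Lambda u^{-\omega}(1+|\log u|)^2.\tag{5.12}$$
Here and in the next display we use $\int_u^1=-\int_0^u$ when $\gamma<-1/2$. In particular $\int_0^1S=0$.

Choose $u_n:=n^{-1-\epsilon'}$ with $\epsilon'>0$ and $\omega(1+\epsilon')<1/2$. Then $\Lambda|t|u_n^{-\omega}$ tends to zero at a polynomial rate. For $u\ge u_n$, (5.10) gives
$$Q_t(u)-Q(u)=e^{f(u)}\{tv(u)+O(\Lambda t^2u^{1-\omega})\}.$$
The point $w_t(u):=Q_t^{-1}(Q(u))$ solves $\int_u^{w_t(u)}e^{f_t}=Q_t(u)-Q(u)$, and $|f_t'|\le C/u$. Hence
$$w_t(u)=u+tv(u)+O(\Lambda t^2u^{1-2\omega}),$$
$$w_t'(u)=\exp\{f(u)-f_t(w_t(u))\}=1+tS(u)+O(\Lambda t^2u^{-2\omega}).$$

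The likelihood ratio $dF_t/dF$ equals $w_t'(u)$ at the point $Q(u)$ for $u_n\le u<1$, and equals one on the lower part. The region above $Q(u_n)$ has probability $O(u_n)=o(1/n)$ under both laws.

Now take $t=\tau/(\sqrt{np}\,\|S\|)$ with $\tau$ fixed, and let $\Delta:=(w_t'-1)\mathbf 1_{[u_n,1)}$. The preceding expansions and (5.12) imply
$$\sup|\Delta|\to0,\qquad \int_0^1\Delta=u_n-w_t(u_n)=o(1/n),\qquad \|\Delta-tS\|=o(n^{-1/2}).$$
Expanding $\log(1+\Delta)$ to second order, the log-likelihood ratio of the sample is, under $F$,
$$\tau Z_n-\tau^2/2+o_p(1),\qquad Z_n:=\frac1{\sqrt{np}\,\|S\|}\sum_{X_i>Q(1)}S(Q^{-1}(X_i)).$$
By (5.12) and Lindeberg's theorem, $Z_n\xrightarrow{d}Z\sim N(0,1)$.

Given such an expansion, the Hájek–Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that for any estimators $\hat\tau_n$ and any $A>0$,
$$\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in I}\mathrm E_\tau\{(\hat\tau_n-\tau)^2\wedge A\}\ge\mathrm E(Z^2\wedge A).\tag{5.13}$$
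Apply this to $\hat\tau_n=\sqrt{np}\,\|S\|(T_n-\gamma)$. By (5.11), $(np\|S\|^2)^{-1}\sim(1-\epsilon)^{2\alpha}\sigma_n^2$. Let $A\to\infty$ and then $\epsilon\to0$. $\square$

*Proof of Theorem 4.2.* Fix $q\in(0,1)$ and repeat the construction on the upper fraction $pq$. Thus $Q(u)=U(1/(pqu))$ and, up to a constant, $h$ is replaced by $\bar h(z):=h(q^rz)$. Choose $R_q=Cq^{-r}$ so that $2q^{-r}D_R\subset D_{R_q}$, and take $m:=\lfloor\ell/(4\log R_q)\rfloor$.

To keep $F_t$ in the original model, define for $0<u<1/q$, up to a fixed constant,
$$f_t(u):=-(\gamma_t+1)\log u+h((qu)^{r_t})+te^{-h((qu)^{r_t})}P(u^{r_t})+a_t,$$
and attach any lower part. The derivative at $t=0$ now has the extra term $dz\bar h'(z)\log q$. Its product with $e^{\bar h}$ is holomorphic and $O(m^2)$ on a fixed ellipse, so it lies within $Cm^{-\alpha-2}$ of $\Pi_{m,r}$. We absorb it in $P_1$ and $\varphi_1$. Then (5.10)–(5.12) hold as before on $(0,1)$. Since $\Lambda|t|R_q^m\to0$, we have $F_t\in\mathcal N_\delta$ eventually.

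Every $F_t$ gives mass $pq$ to $(Q(1),\infty)$. Hence the likelihood expansion holds for the censored sample $X_i\vee Q(1)$, with $pq$ in place of $p$. With probability tending to one, censoring leaves the $k(n)$ largest observations unchanged. As the loss in (5.13) is bounded, that inequality applies to $T_n$ and gives
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal N_\delta}\frac{\mathrm E_F(T_n-\gamma)^2}{\sigma_n^2(\gamma,\rho)}\ge\frac1q\Big(\frac{\log R}{2\log R_q}\Big)^{2\alpha}.$$
The right side tends to infinity as $q\to0$. $\square$

## 6 Examples

The table lists $t^{1-\gamma}U'(t)$, up to a constant factor, as a function of $w=t^\rho$.

| Distribution | $\rho$ | $t^{1-\gamma}U'(t)$ |
|---|---|---|
| Cauchy | $-2$ | $\prod_{j\ge1}(1-w/j^2)^{-2}$ |
| Burr, $U(t)=(t^r-1)^{\gamma/r}$, $0<\gamma\ne r$ | $-r$ | $(1-w)^{\gamma/r-1}$ |
| $H_{\gamma,\rho}$ of Draisma et al. (2000) | any | $1-w$ |
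| Extreme-value, $\gamma\ne1$ | $-1$ | $(1-w)^{-1}\{-\log(1-w)/w\}^{-\gamma-1}$ |

In each row the logarithm is holomorphic off $[1,\infty)$ and has non-zero derivative at the origin. So model III holds for every $p$ and every $1<R<R(p)$, where
$$\cosh\big(\tfrac12\log R(p)\big)=p^{-r/2}.$$
A generalized Pareto distribution has constant $h$. It belongs to model I, and to model II if $\gamma<0$, but not to model III.

In the first three rows, $h$ is a non-zero multiple of $\log(1-p^rz)$ plus a function holomorphic on a larger ellipse. Its Chebyshev coefficients are asymptotic to a non-zero multiple of $R(p)^{-j}/j$. Hence (3.1) holds with $R=R(p)$, and Theorem 3.2 applies for every $p$.

For these three families we can therefore optimize the sample fraction used by our estimator. With $x=\frac12\log R(p)$, the risk (1.3) is proportional to $(\cosh x/x)^{2\alpha}$. It is smallest when $x\tanh x=1$, which gives
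$$p=(0.305\ldots)^{1/|\rho|}.$$
This fraction depends on neither $n$ nor $\gamma$. For the Cauchy distribution it is about $0.55$. It is optimal within the family of Section 2; we do not claim minimaxity over the smaller class of functions holomorphic on the whole slit plane.

## A The case $\gamma=\rho$

Model II has a direct description in terms of $F$.

**Theorem A.** *Let $\gamma<0$. A distribution belongs to model II for some $p$ and $R$ if and only if it has a finite right endpoint $x^*$ and, in a left neighbourhood of $x^*$,*
$$1-F(x)=(x^*-x)^{-1/\gamma}g(x),$$
*where $g$ is real analytic at $x^*$ and $g(x^*)>0$.*

*Proof.* In model II, $-Q'(u)=u^{r-1}e^{h(u^r)}$. Thus $x^*-Q(u)=\Phi(u^r)$ with $\Phi(z):=\alpha\int_0^ze^h$. This function is analytic, with $\Phi(0)=0$ and $\Phi'(0)>0$. Its local inverse has the same properties, and
$$\{(1-F(x))/p\}^r=\Phi^{-1}(x^*-x),$$
which is the stated form.

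Conversely, the stated form defines such a $\Phi^{-1}$, and then $h:=\log(r\Phi')$ is holomorphic near zero. Reducing $p$ dilates the variable $z$, so for small $p$ the function $h$ is holomorphic and bounded on $D_R$. $\square$

*Remark A.* This property is preserved by every increasing transformation of the data that is analytic at $x^*$ with positive derivative. That includes the logarithm used by the moment estimator when $x^*>0$. Such a transformation can change the second order parameter, and with it the rate (1.1); see the appendix of Draisma et al. (2000). It leaves the attainable order $(\log n)^{2/|\gamma|}/n$ unchanged.

## References

[1] L.R. Belzile and A.C. Davison. Choosing the threshold in extreme value analysis. arXiv:2606.28540, 2026.

[2] P. Borwein, T. Erdélyi, and J. Zhang. Müntz systems and orthogonal Müntz–Legendre polynomials. *Trans. Amer. Math. Soc.*, 342:523–542, 1994.

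[3] S. Boucheron and M. Thomas. Tail index estimation, concentration and adaptivity. *Electron. J. Statist.*, 9:2751–2792, 2015.

[4] J.-J. Cai, L. de Haan, and C. Zhou. Bias correction in extreme value statistics with index around zero. *Extremes*, 16:173–201, 2013.

[5] A. Carpentier and A.K.H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica*, 25:1133–1144, 2015.

[6] R.A. DeVore and G.G. Lorentz. *Constructive Approximation*. Springer, Berlin, 1993.

[7] G. Draisma, L. de Haan, L. Peng, and T.T. Pereira. A bootstrap-based method to achieve optimality in estimating the extreme-value index. Econometric Institute Report EI 2000-18/A, Erasmus University Rotterdam, 2000.

[8] H. Drees. Refined Pickands estimators of the extreme value index. *Ann. Statist.*, 23:2059–2080, 1995.

[9] H. Drees. Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.*, 26:434–448, 1998.

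[10] A. Feuerverger and P. Hall. Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.*, 27:760–781, 1999.

[11] G.K. Golubev and B.Y. Levit. Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.*, 5:357–368, 1996.

[12] P. Hall and A.H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, 12:1079–1084, 1984.

[13] S.H. Holan and T.S. McElroy. Tail exponent estimation via broadband log density-quantile regression. *J. Statist. Plann. Inference*, 140:3693–3708, 2010.

[14] A. Iouditsky, E. Moulines, and P. Soulier. Adaptive estimation of the fractional differencing coefficient. *Bernoulli*, 7:699–731, 2001.

[15] J. Lederer, A. Sabourin, and M. Taheri. Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371, 2025.

[16] E. Moulines and P. Soulier. Broadband log-periodogram regression of time series with long-range dependence. *Ann. Statist.*, 27:1415–1439, 1999.

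[17] J. Segers. Generalized Pickands estimators for the extreme value index. *J. Statist. Plann. Inference*, 128:381–396, 2005.

[18] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.
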